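# The Cost of Fictitious Play When Only Payoffs Are Observed

Claude

*Autonomous unpublished manuscript*

JEL Classification: C72, C73, D83

Keywords: learning, fictitious play, universal consistency, bandit feedback, concave games

**Abstract:** Exponential fictitious play nearly best responds to the historical frequency of outcomes, and earns about the utility of that best response, neither much less nor much more. We ask how long it takes to obtain these properties from one's own payoffs alone. For concave, Lipschitz payoffs on the $d$-dimensional ball, each property requires order $\varepsilon^{-(d+6)/2}\log(1/\varepsilon)$ periods at tolerance $\varepsilon$. A version of exponential fictitious play attains both in that time, up to a factor depending only on $d$. At a small fixed tolerance the lower bound is exponential in $d$, although universal consistency is known to take only polynomially many periods. The upper bound follows from a result for general games with finitely many actions and signals: estimating all historical average payoffs in an arbitrary environment takes at most a logarithmic factor longer than testing a given i.i.d. hypothesis.

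## 1. Introduction

An agent who looks back on a long history of play might hope to have done as well as her best fixed action. She might also hope to know which action that was. If she has observed her opponents, the second hope is a matter of bookkeeping. If she has observed only her own payoffs, it can be much harder to fulfill than the first.

Fudenberg and Levine (1995) obtain the first goal, which they call universal consistency, by way of the second. Their exponential fictitious play is a smooth approximate best response to the historical frequency of outcomes. They note that it is also *exact*: it cannot earn much more than the best response to that frequency. This is what confines long-run play to the distributions with their exact marginal best-response property. In their Section 6 they propose implementing the rule from realized payoffs, weighting each observation by the inverse of its probability. They work with finitely many actions and do not study the time required.

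This paper asks how fast any such implementation can be. We give a sharp answer when the action is a vector of $d$ quantities and utility is concave and Lipschitz in that vector. Here universal consistency is cheap. Bubeck, Eldan and Lee (2021) and Lattimore (2020) give payoff-based rules whose average regret falls below $\varepsilon$ after $\mathrm{poly}(d)/\varepsilon^2$ periods, up to logarithms.

Our main result, Proposition 5.1, is that approximate best response and exactness each require order
$$\varepsilon^{-(d+6)/2}\log(1/\varepsilon)$$
periods, and that this many suffice for both, with constants depending on $d$. The lower bound covers every behavior rule, and holds even if the environment ignores the agent's actions. So in high dimensions no form of cautious fictitious play can compete with the best universally consistent rules.

Matching the lower bound requires an idea beyond inverse probability weights, because a concave function can have kinks anywhere and the environment can move them over time. We show that the agent need only be able to *test* each i.i.d. hypothesis, using experiments tailored to that hypothesis. She can then construct a fictitious history whose average payoffs match those of the true history, action by action, in every environment. This holds for any finite sets of actions and signals, and the time it takes is close to the best possible (Proposition 3.1). Exponential fictitious play against the fictitious history then has the desired properties (Proposition 4.1).

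The closest earlier lower bound is that of Durmann and Kleber (2026). They study the mean-based rules of Braverman, Mao, Schneider and Weinberg (2018), a near relative of approximate fictitious play. For a fixed finite set of actions and payoff observations, they show that the tolerance cannot shrink faster than $t^{-1/2}$, and they attain about $t^{-1/4}$. Exactness with observed outcomes is studied by Gofer and Mansour (2016) and Guzmán, Mehta and Mortazavi (2021). With finitely many actions, Abbasi-Yadkori et al. (2018) consider identifying the best action in hindsight, and Simchi-Levi and Wang (2023) consider the conflict between earning and estimating. Simchowitz et al. (2018) show that adaptive sampling helps in estimating a fixed convex function of one variable.

Our upper bound uses the "exploration by optimization" method of Lattimore and Szepesvári (2020) and Lattimore and György (2021), in the Hellinger form due to Foster, Rakhlin, Sekhari and Sridharan (2022); see also Chen and Rakhlin (2025). We apply it to signed forecast errors. As a result, the bound involves the logarithm of the number of actions and not the size of the class of payoff functions.

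## 2. The Model

In period $t$ the agent chooses an action $a_t\in A$ and the environment chooses an outcome $y_t\in Y$. The agent receives utility $u(a_t,y_t)\in[0,1]$ and observes a signal drawn from $\pi(\cdot\mid a_t,y_t)$. She knows $u$ and $\pi$, which we extend linearly to distributions.

The agent's *record* consists of her past actions, signals and private randomizations. A *rule* maps records to mixed actions. An *environment* may choose $y_t$ at random as a function of everything that happened before period $t$, but independently of the agent's randomization in that period.

Let $\bar\gamma_T$ be the empirical distribution of the first $T$ outcomes, and set
$$U_T=\frac1T\sum_{t\le T}u(a_t,y_t),\qquad \hat U_T=\max_a u(a,\bar\gamma_T).$$

**Definition 2.1:** A rule has one of the following properties *with horizon* $\bar T$ if, for every environment and every $T\ge\bar T$, the stated event has probability at least $1-\varepsilon$.

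(a) *$\varepsilon$-universally consistent:* $U_T\ge\hat U_T-\varepsilon$.

(b) *$\varepsilon$-exact:* $|U_T-\hat U_T|\le\varepsilon$.

(c) *$\varepsilon$-fictitious play:* the mixed action $p$ for period $T+1$ satisfies $u(p,\bar\gamma_T)\ge\hat U_T-\varepsilon$.

(d) *$\varepsilon$-tracking:* the rule computes from the record numbers $\bar U^a_T$ with $|\bar U_T^a-u(a,\bar\gamma_T)|\le\varepsilon$ for all $a$.

Part (a) is Fudenberg and Levine's definition. Part (c) keeps the best-response requirement of cautious fictitious play and drops smoothness, which only strengthens a lower bound. Horizons are rounded up to positive integers, and logarithms are natural.

In Sections 3 and 4 there are $n\ge2$ actions and finitely many signals. The set $Y$ is a compact metric space, for example a finite set, and $u$ and $\pi$ are continuous in $y$. We take $\varepsilon\le1/10$ and write $L=\log(n/\varepsilon)$.

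## 3. Historical Averages

For $\gamma,\gamma'\in\Delta(Y)$ and $q\in\Delta(A)$, define
$$\|\gamma-\gamma'\|=\max_a|u(a,\gamma)-u(a,\gamma')|,$$
$$H^2_q(\gamma,\gamma')=\sum_a q(a)\sum_s\Big(\sqrt{\pi(s\mid a,\gamma)}-\sqrt{\pi(s\mid a,\gamma')}\Big)^2 .$$
The first quantity measures how much the difference between $\gamma$ and $\gamma'$ matters for payoffs. The second measures how well one period of playing $q$ distinguishes them.

**Definition 3.1:** The *testing time* $N(\varepsilon)\in[0,\infty]$ is the infimum of the numbers $N>0$ with the following property. For every $\gamma$ there is a $q$ such that $H_q^2(\gamma,\gamma')\ge1/N$ whenever $\|\gamma-\gamma'\|\ge\varepsilon$.

This combines the design criterion of Chernoff (1959) with the Hellinger modulus of Donoho and Liu (1991). It describes an agent who is told that outcomes are i.i.d. with distribution $\gamma$ and only has to check the claim. An agent who is told nothing, and whose environment is arbitrary, can do almost as well.

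**Proposition 3.1:**

(a) For every $N>N(\varepsilon)$ there is a $3\varepsilon$-tracking rule with horizon $8NL$.

(b) If a rule is $\varepsilon$-tracking with horizon $\bar T$, then $\max\{\bar T,\lceil3/\varepsilon^2\rceil\}\ge N(5\varepsilon)/125$.

To prove (a), we let the agent make a forecast $\hat\gamma_t\in\Delta(Y)$ in each period. She keeps weights on a list of possible complaints, such as "the forecasts understate the payoff of action $a$." We arrange that a justified complaint tends to gain weight. Since weights cannot exceed one, no complaint can be justified for long.

Fix $N>N(\varepsilon)$ and a probability of experimenting $\theta\in(0,1]$, and put $\eta=\theta/(4\varepsilon N)$. Let $I$ be a finite set of complaints. Each $i\in I$ is associated with a function $\ell_i(\gamma)=\pm u(\beta_i,\gamma)$, where $\beta_i\in\Delta(A)$.

A *plan* consists of a distribution $q\in\Delta(A)$ and, for every action $a$ and signal $s$, a strictly positive vector $w'(a,s)\in\Delta(I)$. Given a default mixed action $\alpha$, the plan is carried out by drawing $a$ from $p=(1-\theta)\alpha+\theta q$, observing $s$, and adopting the weights $w'(a,s)$.

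**Lemma 3.2:** For every $\alpha$ and every strictly positive $w\in\Delta(I)$, there are a forecast $\hat\gamma$ and a finite lottery over plans such that, for all $i\in I$ and $y\in Y$,
$$E\Big[\sqrt{w_i/w_i'}\;\Big|\;y\Big]\le1-\eta\big(\ell_i(y)-\ell_i(\hat\gamma)-2\varepsilon\big).\tag{3.1}$$

*Proof:* Consider a zero-sum game in which the agent chooses a finite lottery over forecasts and plans, and an opponent chooses $\mu\in\Delta(I\times Y)$. The agent pays the expectation of
$$\sqrt{w_i/w_i'}+\eta\big(\ell_i(y)-\ell_i(\hat\gamma)-\varepsilon\big).$$
We show that, against any given $\mu$, the infimum of this payment is at most one.

Let $\nu$ be the marginal of $\mu$ on $I$. Let $\gamma_i$ be the conditional distribution of $y$ given $i$, and let $\gamma=\sum_i\nu_i\gamma_i$. Take $\hat\gamma=\gamma$, and take the $q$ that Definition 3.1 provides for $\gamma$.

Suppose $\delta=\|\gamma_i-\gamma\|\ge\varepsilon$. The distribution $\gamma+(\varepsilon/\delta)(\gamma_i-\gamma)$ is at distance $\varepsilon$ from $\gamma$. Since $H_q^2(\gamma,\cdot)$ is convex and vanishes at $\gamma$, we get $1/N\le(\varepsilon/\delta)H_q^2(\gamma,\gamma_i)$. Also $H^2_p\ge\theta H_q^2$. So, whether or not $\delta\ge\varepsilon$,
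$$\eta\big(\ell_i(\gamma_i)-\ell_i(\gamma)-\varepsilon\big)\le\tfrac14H_p^2(\gamma,\gamma_i).\tag{3.2}$$

Now let $w'(a,s)$ be the posterior distribution of $i$ given $(a,s)$, and put
$$b_i=\sum_{a,s}p(a)\sqrt{\pi(s\mid a,\gamma)\,\pi(s\mid a,\gamma_i)}=1-\tfrac12H_p^2(\gamma,\gamma_i)\in[0,1].$$
Bayes' rule gives
$$E\sqrt{w_i/w_i'}=\sum_i\sqrt{w_i\nu_i}\,b_i\le\sum_i\frac{w_i+\nu_ib_i^2}{2}\le1-\frac14\sum_i\nu_iH_p^2(\gamma,\gamma_i).$$
Together with (3.2), this bounds the payment by one. The posterior may have zero entries, but we can replace it by $(1-\zeta)w'+\zeta w$ and let $\zeta\to0$.

The payment is affine in each player's strategy and continuous in $\mu$. Both strategy sets are convex, and the opponent's is compact in the weak topology. Under these conditions the minimax theorem holds (Fan, 1953). Hence some lottery keeps the payment below $1+\eta\varepsilon$ for all $(i,y)$. Replacing its random forecast by the mean forecast gives (3.1). ❑

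We apply the lemma in each period, with a default action $\alpha_t$ determined by the record. There are $m=2n+2$ complaints, namely $\pm u(a,\cdot)$ for each $a$, and $\pm u(\alpha_t,\cdot)$. The weights start out uniform. Call this the *forecasting procedure*.

**Lemma 3.3:** In every environment, with probability at least $1-\varepsilon/2$, the forecasting procedure satisfies
$$\Big|\sum_{t\le T}\big(u(a,y_t)-u(a,\hat\gamma_t)\big)\Big|\le3\varepsilon T,\qquad \Big|\sum_{t\le T}\big(u(\alpha_t,y_t)-u(\alpha_t,\hat\gamma_t)\big)\Big|\le3\varepsilon T$$
for all $a$ and all $T\ge8NL/\theta$.

*Proof:* Write $\ell_{i,t}$ for the function of complaint $i$ in period $t$, and $w_{i,T}$ for its weight after period $T$. By (3.1) and the inequality $(1-x)e^x\le1$, the process
$$(m\,w_{i,T})^{-1/2}\exp\Big(\eta\sum_{t\le T}\big(\ell_{i,t}(y_t)-\ell_{i,t}(\hat\gamma_t)-2\varepsilon\big)\Big)$$
is a nonnegative supermartingale starting at one. The probability that it ever reaches $2m/\varepsilon$ is at most $\varepsilon/(2m)$.

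Since $w_{i,T}\le1$, it follows that with probability at least $1-\varepsilon/2$, for all $i$ and $T$,
$$\sum_{t\le T}\big(\ell_{i,t}(y_t)-\ell_{i,t}(\hat\gamma_t)\big)\le2\varepsilon T+\frac1\eta\log\frac{2m^{3/2}}{\varepsilon}\le2\varepsilon T+\frac{8\varepsilon NL}{\theta}.$$
The last step uses $2m^{3/2}/\varepsilon\le(n/\varepsilon)^2$. ❑

*Proof of Proposition 3.1:* For (a), take $\theta=1$ and report $\bar U_T^a=T^{-1}\sum_{t\le T}u(a,\hat\gamma_t)$.

For (b), let $T=\max\{\bar T,\lceil3/\varepsilon^2\rceil\}$ and suppose that $125T<N(5\varepsilon)$. Then there is a $\gamma$ such that every $q$ admits a $\gamma'$ with $\|\gamma-\gamma'\|\ge5\varepsilon$ and $H_q^2(\gamma,\gamma')<1/(125T)$. Let $q$ be the expected frequency of actions in the first $T$ periods when outcomes are i.i.d. $\gamma$. Take the corresponding $\gamma'$, and an action $a$ whose payoffs under $\gamma$ and $\gamma'$ differ by at least $5\varepsilon$.

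Let $P$ and $P'$ be the laws of the record in the two i.i.d. environments. By tracking and Chebyshev's inequality, under each law $\bar U^a_T$ is within $2\varepsilon$ of the expected payoff of $a$ with probability at least $4/5$.

Put $h_t=H^2_{a_t}(\gamma,\gamma')$. Let $F$ be the event that $\sum_{t\le T}h_t\le1/25$ and $|\bar U_T^a-u(a,\gamma)|\le2\varepsilon$. By Markov's inequality $P(F)\ge3/5$, whereas $P'(F)\le1/5$.

Define a third law $Q$ by drawing the signal in period $t$ as under $P'$ if $h_1+\dots+h_t\le1/25$, and as under $P$ otherwise. Then $Q(F)=P'(F)$. Backward induction, using $(1-h/2)(1-h'/2)\ge1-(h+h')/2$, shows that $\int\sqrt{dP\,dQ}\ge1-1/50$. So the total variation distance between $P$ and $Q$ is at most $\sqrt{2/50}=1/5$. This contradicts $P(F)-Q(F)\ge2/5$. ❑

## 4. Exponential Fictitious Play

We now let the agent respond to her forecasts as though they were the true outcomes. Let $\bar U^a_t$ be the average forecast payoff, as above, with $\bar U_0^a=0$. Run the forecasting procedure with $\theta=\varepsilon$ and
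$$\alpha_t(a)=\frac{\exp(\kappa\bar U^a_{t-1})}{\sum_b\exp(\kappa\bar U^b_{t-1})},\qquad\kappa=\frac{\log n}{\varepsilon}.$$

**Proposition 4.1:** For every $N>N(\varepsilon)$, this rule is $10\varepsilon$-exact and is a $10\varepsilon$-fictitious play, with horizon $\max\{8NL/\varepsilon,\;L^2/\varepsilon^2\}$.

*Proof:* We begin with the usual potential calculation for exponential weights, keeping both inequalities. Let $g_t=u(\cdot,\hat\gamma_t)$, $G_t=g_1+\dots+g_t$ and $\lambda_t=\kappa/\max\{t-1,1\}$. Define
$$\Phi_\lambda(G)=\frac1\lambda\log\Big(\frac1n\sum_ae^{\lambda G(a)}\Big).$$
Hoeffding's lemma gives
$$0\le\Phi_{\lambda_t}(G_t)-\Phi_{\lambda_t}(G_{t-1})-\alpha_t\cdot g_t\le\lambda_t/8 .$$

As a function of $\lambda$, $\Phi_\lambda$ is nondecreasing and $\Phi_\lambda+(\log n)/\lambda$ is nonincreasing. Hence
$$0\le\sum_{t<T}\big[\Phi_{\lambda_t}(G_t)-\Phi_{\lambda_{t+1}}(G_t)\big]\le\frac{\log n}{\lambda_T}\le\varepsilon T.$$
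Also $\max_aG_T(a)-\varepsilon T\le\Phi_{\lambda_T}(G_T)\le\max_aG_T(a)$. Summing over $t$, we obtain for $T\ge L^2/\varepsilon^2$
$$\Big|\sum_{t\le T}\alpha_t\cdot g_t-\max_aG_T(a)\Big|\le\varepsilon T+\frac{\kappa(2+\log T)}8\le2\varepsilon T.\tag{4.1}$$

Fix $T$ at least as large as the stated horizon. On the event of Lemma 3.3, (4.1) shows that $T^{-1}\sum_t u(\alpha_t,y_t)$ is within $8\varepsilon$ of $\hat U_T$. Experiments change expected utility by at most $\varepsilon$ per period. By the Azuma–Hoeffding inequality, the agent's randomization changes the average by at most a further $\varepsilon$, except with probability $2\exp(-2\varepsilon^2T)\le\varepsilon/2$. This proves exactness.

Finally, $\sum_a\alpha_{T+1}(a)\bar U_T^a\ge\max_a\bar U_T^a-(\log n)/\kappa$. So on the event of Lemma 3.3, $\alpha_{T+1}$ is a $7\varepsilon$-best response to $\bar\gamma_T$. Experiments cost at most another $\varepsilon$. ❑

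## 5. Concave Games

In the *concave game of dimension $d$*, the action set is the closed unit ball $X\subset\mathbb R^d$. An outcome is any concave, 1-Lipschitz function $y:X\to[0,1]$. The agent receives $y(a)$ and observes only this number. Below, $C_d$ and $c_d$ are positive constants depending only on $d$, whose values may change from line to line.

**Proposition 5.1:** Let $d\ge1$ and $\varepsilon\le10^{-5}$. In the concave game of dimension $d$:

(a) If a rule is $\varepsilon$-exact with horizon $\bar T$, or is an $\varepsilon$-fictitious play with horizon $\bar T$, then
$$\bar T\ge(10^5\varepsilon)^{-(d+6)/2}\log(1/\varepsilon).$$
This remains true if the property is required only in environments that ignore the agent's actions.

(b) There is a single rule that has both properties with horizon at most $C_d\,\varepsilon^{-(d+6)/2}\log(1/\varepsilon)$.

For example, at $\varepsilon=10^{-6}$ the horizon exceeds $10^{d/2}$. We have not tried to optimize the constants.

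The lower bound has a simple explanation. The environment can cut a sliver of depth about $\varepsilon$ from a paraboloid in any of about $\varepsilon^{-d/2}$ disjoint places. Checking one place takes about $\varepsilon^{-2}\log(1/\varepsilon)$ observations. All these places are unprofitable, so the agent can spend only a fraction of order $\varepsilon$ of her time on them. Yet a later run of linear payoffs can move the historical optimum to any one of them, and by then it is too late to check.

*Proof of Proposition 5.1(a):* Put $T=\bar T$ and $r^2=800\varepsilon$, and fix a unit vector $e$. Let $B$ be the ball of radius $1/2$ about the origin. Take a maximal $2r$-separated subset of the ball of radius $1/4$. The open balls of radius $r$ about its points are disjoint and lie in $B$. We call them *cells*. Comparing volumes, their number is
$$J\ge(8r)^{-d}=(51200\,\varepsilon)^{-d/2}.$$

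*The first $2T$ periods.* In periods $1,\dots,T$ the outcome is $\frac12+\frac18e\cdot a$. In periods $T+1,\dots,2T$, which we call the middle periods, it is $g(a)+Z_t$, where
$$g(a)=\tfrac12-\tfrac1{16}|a-e|^2 .$$
The $Z_t$ are independent, with density $f(z)=8\cos^2(4\pi z)$ on $[-\frac18,\frac18]$.

In each of these $2T$ periods the action $e$ is optimal, and every action in $B$ loses at least $1/64$. If the rule is an $\varepsilon$-fictitious play, it therefore plays in $B$ with probability at most $65\varepsilon$ in each middle period. If it is $\varepsilon$-exact, then $E[\hat U_{2T}-U_{2T}]\le2\varepsilon$. In either case the expected number of middle periods spent in $B$ is at most $256\varepsilon T$.

Choose a cell whose expected number of visits is least. Let $c$ be its center, and let $M$ be the number of visits to it in the middle periods. Set $k=\lfloor1024\,\varepsilon T/J\rfloor$. Then $k\le T/8$, and by Markov's inequality $M>k$ has probability at most $1/4$.

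*Two environments.* Let $v=c+re/2$. Environment 0 is as above, followed from period $2T+1$ on by the outcome $\frac12+\frac18(v-2e)\cdot a$. Environment 1 is the same, except that $g$ is replaced by $g-D$, where
$$D(a)=\tfrac1{16}\big(r^2-|a-c|^2\big)^+\le50\varepsilon .$$
The function $g-D$ is the minimum of $g$ and an affine function with gradient $(e-c)/8$. So all these outcomes are concave and 1-Lipschitz, with values in $[0,1]$. Neither environment responds to the agent's actions.

Write $a=c+rx$. Up to a term that does not depend on $a$, the average payoff function after $3T$ periods is $r^2/48$ times
$$-|x-e/2|^2\ \text{ in environment 0},\qquad-|x-e/2|^2-(1-|x|^2)^+\ \text{ in environment 1}.$$
The first function has maximum $0$. The second equals $x\cdot e-5/4$ for $|x|\le1$, and has maximum $-1/4$, attained at $x=e$.

We claim that a record of length $3T$ with $M\le k$ cannot meet the rule's requirement in both environments. The $Z_t$ cancel from all the relevant comparisons, so whether it does is determined by the record.

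For fictitious play, add an action's shortfalls from the maximum in the two environments. If $|x|\ge1$, the first shortfall alone is at least $1/4$. If $|x|<1$ and $\sigma=x\cdot e$, the sum is at least $(\sigma-\frac12)^2+1-\sigma\ge\frac14$. In units of utility the sum is thus at least $r^2/192>2\varepsilon$. No mixed action is an $\varepsilon$-best response in both environments.

For exactness, let $R_0$ and $R_1$ be the values of $\hat U_{3T}-U_{3T}$ that the recorded actions give in the two environments. Then
$$R_1\le R_0-\frac{r^2}{192}+\frac{M}{3T}\cdot\frac{r^2}{16}\le R_0-\frac{r^2}{384}<R_0-2\varepsilon .$$
So they cannot both lie in $[-\varepsilon,\varepsilon]$. This proves the claim.

*Distinguishing the environments.* Let $P_0$ and $P_1$ be the two laws of the record. Suppose, for a contradiction, that
$$k\le10^{-7}\varepsilon^{-2}\log(1/\varepsilon).\tag{5.1}$$
The conditional distributions of the signal differ only at the $M$ visits to the cell. At such a visit, the signal minus $g(a)$ has density $f(z)$ under $P_0$ and $f_s(z)=f(z+s)$ under $P_1$, where $s=D(a)$. Call the observation *regular* if $f_s(z)\ge f(z)/4$.

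The function $\sqrt f$ is 36-Lipschitz, so an irregular observation has $\sqrt{f(z)}<72s$. On its support, $\sqrt f$ is at least 22 times the distance to the nearer endpoint. Hence an observation is irregular with $P_0$-probability at most $7s(72s)^2\le5\cdot10^9\varepsilon^3$. By (5.1), the probability that any of the first $k$ visits is irregular is at most $500\,\varepsilon\log(1/\varepsilon)<1/10$.

Next,
$$\int(\sqrt f-\sqrt{f_s})^2\le s^2\int\big((\sqrt f)'\big)^2=16\pi^2s^2.$$
On the regular set, $(f-f_s)^2/f_s\le9(\sqrt f-\sqrt{f_s})^2$. Off it, $2f-f_s\ge0$. Therefore
$$\int_{\rm regular}\frac{f^2}{f_s}=\int_{\rm regular}\Big[\frac{(f-f_s)^2}{f_s}+2f-f_s\Big]\le144\pi^2s^2+1\le1+3.6\cdot10^6\varepsilon^2.\tag{5.2}$$

Let $\Lambda$ be the product, over the first $\min\{M,k\}$ visits, of $f/f_s$ times the indicator that the observation is regular. Applying (5.2) at successive visits, and then (5.1), gives $E_1\Lambda^2\le\varepsilon^{-0.36}$.

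Let $F$ be the set of records that meet the requirement in environment 0, have $M\le k$, and contain no irregular observation. Then $P_0(F)\ge1-\varepsilon-\frac14-\frac1{10}>\frac12$. By the Cauchy–Schwarz inequality,
$$\tfrac14\le P_0(F)^2=\big(E_1[\Lambda\mathbf 1_F]\big)^2\le\varepsilon^{-0.36}P_1(F).$$
Thus $P_1(F)>\varepsilon$. But by the claim, every record in $F$ fails the requirement in environment 1.

So (5.1) is false. Since $T\ge kJ/(1024\,\varepsilon)$, the stated bound follows. ❑

For the upper bound we reduce to the setting of Section 3. Given $\delta\le1/10$, restrict the agent to a $\delta$-net of $X$ with at most $(3/\delta)^d$ points. After receiving the payoff $y(a)$, let her toss a coin with success probability $y(a)$ and treat the result as her signal. Call this the *$\delta$-net game*. Its outcome set is compact in the uniform norm.

**Lemma 5.2:** In the $\delta$-net game, $N(14\delta)\le C_d\,\delta^{-2-d/2}$.

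*Proof:* In Appendix A. To test a concave function, the agent samples each point with density inversely proportional to the volume of the surrounding region on which that function is nearly affine. ❑

*Proof of Proposition 5.1(b):* Take $\delta=\varepsilon/150$, and apply Proposition 4.1 to the $\delta$-net game with tolerance $14\delta$. Restricting to the net lowers $\hat U_T$ by at most $\delta$, so the rule has both properties with tolerance $141\delta\le\varepsilon$. Since $L\le C_d\log(1/\varepsilon)$, Lemma 5.2 gives the stated horizon. ❑

It matters that Definition 3.1 lets the experiment depend on the hypothesis. Any fixed $q$ gives mass at most $C_d\,\varepsilon^d$ to the ball of radius $8\varepsilon$ about some point $c\in B$. The function $\frac12-\frac18|a-c|$ and its truncation at height $\frac12-\varepsilon$ differ only on that ball, and by at most $\varepsilon$. With coin signals, they are therefore at squared Hellinger distance at most $C_d\,\varepsilon^{d+2}$. Tailoring the experiment replaces $d$ by $d/2$, and Lemma 3.3 preserves this gain in an arbitrary environment.

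Suppose finally that several players, each with an action set and payoffs of the kind considered here, all use the rule in (b). At any date past their horizons, the empirical distribution of play has the exact marginal best-response property to within $\varepsilon$, except with probability $\varepsilon$ times the number of players. Part (a) concerns guarantees against all environments, and does not exclude faster convergence in self-play. Our bounds count periods of play; we do not claim that the forecasts can be computed quickly.

## 6. Appendix A: Proof of Lemma 5.2

The mean payoff function of any distribution over outcomes is concave and 1-Lipschitz. Fix such a function $g$, and let $X'$ be the ball of radius $1-\delta/2$. For $x\in X'$, define
$$S(x)=\{h:\ x\pm h\in X,\ \ 2g(x)-g(x+h)-g(x-h)\le\delta\}.$$
This is a symmetric convex body containing the ball of radius $\delta/2$. Such sets are analogues of Macbeath regions, and the use of polar volumes below follows an idea from polytope approximation (Arya, da Fonseca and Mount, 2012).

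We use three classical facts.

- Every convex body $K\subset\mathbb R^d$ has $\mathrm{vol}(K-K)\le4^d\,\mathrm{vol}\,K$ (Rogers and Shephard, 1957).
- Every symmetric convex body $S$, with polar $S^\circ$, has $\mathrm{vol}\,S\cdot\mathrm{vol}\,S^\circ\ge c_d$ (Mahler, 1939).
- Let $\varphi$ be a closed proper convex function that is finite at $x$, and let
$$\Xi(x)=\{\xi:\ \varphi(x')\ge\varphi(x)+\xi\cdot(x'-x)-\delta\ \text{ for all }x'\}.$$
The support function of $\Xi(x)$ is $h\mapsto\inf_{t>0}\,[\varphi(x+th)-\varphi(x)+\delta]/t$ (Rockafellar, 1970, Section 23).

**Lemma A.1:** $\displaystyle\int_{X'}\frac{dx}{\mathrm{vol}\,S(x)}\le C_d\,\delta^{-d/2}$.

*Proof:* Let $\varphi=-g$ on $X$ and $\varphi=+\infty$ elsewhere. We first show that
$$\Xi(x)-\Xi(x)\supset(\delta/2)\,S(x)^\circ.\tag{A.1}$$
Both sides are unchanged if we subtract an affine function from $\varphi$. So for this step assume that $\varphi\ge\varphi(x)=0$, which gives $0\in\Xi(x)$.

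Let $h$ be a boundary point of $S(x)$. For every $t>1$ we have $\varphi(x+th)+\varphi(x-th)>\delta$. The ratios $\varphi(x\pm th)/t$ are nondecreasing in $t$. Letting $t\downarrow1$, we find a sign for which $\varphi(x\pm th)/t\ge\delta/2$ for all $t>1$. For $t\le1$ we have $\delta/t\ge\delta$. So the support function of $\Xi(x)$ is at least $\delta/2$ at one of $h$ and $-h$, and is nonnegative at the other. This proves (A.1).

The two volume inequalities now give
$$\frac1{\mathrm{vol}\,S(x)}\le C_d\,\delta^{-d}\,\mathrm{vol}\,\Xi(x).$$
It remains to show that the set $W=\{(x,\xi):x\in X',\ \xi\in\Xi(x)\}$ has volume at most $C_d\,\delta^{d/2}$.

Let $(x,\xi)\in W$. Taking $x'$ at distance $\delta/2$ from $x$ in the direction of $\xi$, and using the Lipschitz bound, gives $|\xi|\le3$. So $z=x+\xi$ satisfies $|z|\le4$.

Let $P(z)$ be the minimizer of $\varphi(x')+\frac12|x'-z|^2$. Then $z-P(z)$ is a subgradient of $\varphi$ at $P(z)$, so
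$$\varphi(x)\ge\varphi(P(z))+(z-P(z))\cdot(x-P(z)).$$
Since $\xi\in\Xi(x)$, we also have
$$\varphi(P(z))\ge\varphi(x)+(z-x)\cdot(P(z)-x)-\delta.$$
Adding the two inequalities gives $|x-P(z)|^2\le\delta$, a form of the estimate of Brøndsted and Rockafellar (1965).

The map $(x,\xi)\mapsto(x,z)$ preserves volume. On the image of $W$, $z$ lies in a ball of radius 4, and for each $z$ the point $x$ lies in a ball of radius $\sqrt\delta$. This gives the required bound. ❑

**Lemma A.2:** If $x,x'\in X'$ and $x'-x\in S(x)$, then $S(x')\subset3S(x)$.

*Proof:* Normalize $\varphi$ as above, so that $\varphi\ge\varphi(x)=0$, and let $x''=2x-x'$. Then $\varphi(x')+\varphi(x'')\le\delta$. If $h\in S(x')$, the point $x\pm h/2$ is the midpoint of $x'\pm h$ and $x''$. Therefore
$$\varphi(x+h/2)+\varphi(x-h/2)\le\varphi(x')+\delta/2+\varphi(x'')\le3\delta/2 .$$
By convexity, $h/3\in S(x)$. ❑

*Proof of Lemma 5.2:* Draw a point of $X'$ with density proportional to $1/\mathrm{vol}\,S(\cdot)$, and round it to the nearest point of the net. Let $q$ be the resulting distribution.

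Suppose that $g'$ is concave and 1-Lipschitz, and that $|g'(a)-g(a)|\ge14\delta$ at some action $a$. At $x=(1-\delta)a$ the difference is at least $12\delta$. Write $S=S(x)$. The set $x+S/2$ lies in $X'$, and by Lemmas A.1 and A.2 the sampling density on it is at least $c_d\,\delta^{d/2}/\mathrm{vol}\,S$.

Let $\ell$ be an affine function supporting $g$ at $x$, so that $\ell-\delta\le g\le\ell$ on $x+S$. The function $\psi(h)=g'(x+h)-\ell(x+h)$ is concave, and $|\psi(0)|\ge12\delta$. Let
$$V=\{h\in S/2:\ |\psi(h)|\ge4\delta\}.$$

If $\psi(0)\le-12\delta$, then $\psi(h)+\psi(-h)\le-24\delta$, so $S/2\subset V\cup(-V)$. If $\psi(0)\ge12\delta$, then $2\psi(h/2)-\psi(h)\ge12\delta$, so $S/2\subset V\cup2V$. In both cases $\mathrm{vol}\,V\ge c_d\,\mathrm{vol}\,S$. The sampled point thus falls in $x+V$ with probability at least $c_d\,\delta^{d/2}$.

On $x+V$ we have $|g'-g|\ge3\delta$, and after rounding to the net the difference is still at least $\delta$. For two coins whose success probabilities differ by at least $\delta$, the inner sum in the definition of $H_q^2$ is at least $\delta^2/2$. Hence $H_q^2\ge c_d\,\delta^{2+d/2}$. ❑
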